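\documentclass[10pt,fleqn]{article}

\usepackage[a4paper,textwidth=165mm,textheight=230mm,centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[colorlinks,citecolor=black,linkcolor=black]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dx}{\,\mathrm{d}\bm{x}}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\begin{document}

\title{\Large A barrier proof of the drift estimate\\
for the volume-controlled level-set method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the volume-controlled level-set method of Gong, Zhang and Zhu, the velocity satisfies one scalar constraint at the start of a transport interval and is then frozen. Their main estimate bounds the drift of the regularized volume when the transport equation is discretized in space by the upwind discontinuous Galerkin method. We give a short, self-contained proof of this estimate. Adding a constant to the exact level-set function gives another exact solution, and two such shifted solutions serve as upper and lower barriers for the discrete volume. The geometry of the interface is then needed only at the initial time, and neither a transported narrow band nor the Jacobian of the flow appears. The resulting bound is also stronger: it does not depend on the smoothing parameter, its frozen-velocity term is of order $T^2$ instead of $T^{5/3}$, and it holds for every polynomial degree. The continuous drift estimate and the estimate relative to the target volume are recovered as well.
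\end{abstract}

\section{Introduction}\label{sect:intro}

Topology optimization seeks the best distribution of a limited amount of material in a design domain. In the level-set method \cite{OS,AJT,WWG}, the material occupies the set where a function $\phi$ is negative, and the design is improved by transporting $\phi$ along a descent velocity. The amount of material is usually measured by integrating a smoothed step function of $\phi$. This regularized volume is a nonlinear functional of $\phi$, so even a conservative transport scheme need not preserve it.

Known remedies include conservative reformulations of the level-set equation \cite{OK} and the addition of a correcting constant to $\phi$ after each step; see, e.g., \cite{Akk}. On the analytical side, Reusken and Loch \cite{RL} derived interface and volume errors from discretization error bounds for a streamline-diffusion scheme, and Loch \cite{Loch} analyzed a discontinuous Galerkin (DG) scheme for smooth level-set functions.

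Gong, Zhang and Zhu \cite{GZZ} control the volume through a scalar constraint on the velocity. For exact transport over a time $T$ they prove a drift of order $T^2$ \cite[Theorem~2.3]{GZZ}. Their main estimate \cite[Theorem~3.5]{GZZ} concerns the regularized volume $\mathcal V_{\gamma,h}$ of the piecewise affine DG solution:
\begin{align}
 |\mathcal V_{\gamma,h}(T)-\mathcal V_{\gamma,h}(0)|
 \le{}& C(1+\beta_hT)e^{\beta_hT}\gamma
 +Ce^{\beta_hT+\frac23L_hT}\bigl(h^2+h\vartheta_hT\bigr)^{1/3}\nonumber\\
 &+C\beta_hTe^{\frac23\beta_hT}
 \bigl(h^2+e^{(2L_h+\beta_h)T}\vartheta_h^2T^2\bigr)^{1/3}.
 \label{eq:GZZ}
\end{align}
Here $h\le1$ is the mesh size, $\gamma$ is the smoothing parameter, and $\vartheta_h$, $\beta_h$, $L_h$ are the maximum norms of the velocity, its divergence and its gradient. Their proof is the only one we know. It transports a narrow band around the interface by Liouville's formula and estimates the DG error in a norm that includes the jumps. It then splits the drift into three terms and balances each against the measure of a band, with three different thresholds.

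Our proof rests on the observation that $\phi\pm\delta$ solve the same transport equation as $\phi$. Up to the $L^2$ error of the scheme, the discrete volume lies between the volumes of these two exact solutions. Their evolution is given by the divergence theorem, and the discrete constraint can be inserted directly. The contributions are the following.
\begin{itemize}
 \item We prove \eqref{eq:GZZ} from one elementwise energy identity, one estimate at the initial interface, and one choice of $\delta$. No result of \cite{GZZ} and no DG error estimate is quoted.
 \item The same argument removes the first term of \eqref{eq:GZZ} and replaces the third by $C\beta_hT\min\{1,\vartheta_hT\}$, for any polynomial degree.
\end{itemize}

The individual tools are classical. The energy identity is the cell entropy computation of Jiang and Shu \cite{JS}, applied to the error. Combining the $L^2$ projection with a piecewise affine velocity is standard \cite{HSS} and is also done in \cite{GZZ}, from which we take the idea of subtracting the initial constraint. The barrier inequality is the one in the textbook proof of Slutsky's lemma; it is a one-sided counterpart of the Chebyshev argument in \cite[Lemma~3.3]{GZZ}. The passage from an $L^2$ error to its power $2/3$, uniformly over bounded monotone functions, is known in probability from the work of Avikainen \cite[Theorems~3.4 and~4.3]{Avi}.

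Section~\ref{sect:method} fixes the setting and treats exact transport. Section~\ref{sect:NM} states the DG scheme and proves the main result, Theorem~\ref{thm:main}. Section~\ref{sect:conclusion} concludes.

\section{Volume-controlled level-set method}\label{sect:method}

\subsection{Regularized volume and frozen transport}

Let $D\subset\mathbb R^d$ $(d=2,3)$ be a bounded Lipschitz domain with outward normal $\bm n$. For $\gamma>0$, the regularized volume of a level-set function $\phi$ is $\int_DM_\gamma(\phi)\dx$, where
\[
 M_\gamma(s):=\frac1{\gamma^2}\int_s^\infty\max\{\gamma-|\sigma|,0\}\dd\sigma
\]
is the piecewise quadratic material function of \cite{GZZ}. It is of class $C^1$, decreases monotonically from $1$ to $0$, and satisfies
\begin{equation}\label{eq:Mprime}
 |M_\gamma'(s)|\le\gamma^{-1}\mathbf 1_{\{|s|\le\gamma\}}\le|s|^{-1}.
\end{equation}

By a \emph{frozen velocity} we mean a time-independent field $\bm V\in W^{1,\infty}(D;\mathbb R^d)$ with $\bm V\cdot\bm n=0$ on $\partial D$, whose flow $X_t$ maps $D$ onto itself for $0\le t\le T$. Write
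\[
 \vartheta:=\|\bm V\|_{L^\infty(D)},\qquad
 \beta:=\|\nabla\cdot\bm V\|_{L^\infty(D)},\qquad
 L:=\|\nabla\bm V\|_{L^\infty(D)}.
\]
For $g\in W^{1,\infty}(D)$, let $u(t):=g\circ X_t^{-1}$. Trajectories have speed at most $\vartheta$, and by Gronwall's inequality nearby trajectories separate by a factor of at most $e^{Lt}$. Hence $u$ is Lipschitz in $(t,\bm x)$, and
\begin{equation}\label{eq:flow}
 \|u(t)-g\|_{L^\infty(D)}\le\vartheta t\,\|\nabla g\|_{L^\infty(D)},\qquad
 \|\nabla u(t)\|_{L^\infty(D)}\le e^{Lt}\|\nabla g\|_{L^\infty(D)}.
\end{equation}
Since $u$ is constant along trajectories, $\partial_tu+\bm V\cdot\nabla u=0$ almost everywhere, and the divergence theorem gives
\begin{equation}\label{eq:balance}
 \ddt\int_Du(t)\dx=\int_Du(t)\,\nabla\cdot\bm V\dx.
\end{equation}

\subsection{Drift under a frozen velocity}

For completeness we first recover \cite[Theorem~2.3]{GZZ} from Taylor's formula. This subsection is not used in the proof of the main result.

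\begin{theorem}[Continuous drift]\label{thm:continuous}
Let $\bm V$ be a frozen velocity, let $M_\gamma(\phi_0)\in W^{1,1}(D)$, and set
\[
 \mathcal V_\gamma(t):=\int_DM_\gamma(\phi_0\circ X_t^{-1})\dx,\qquad
 G_\gamma:=\|\nabla M_\gamma(\phi_0)\|_{L^1(D)}.
\]
If $\int_DM_\gamma(\phi_0)\nabla\cdot\bm V\dx=0$, then $\mathcal V_\gamma'(0)=0$ and
\begin{equation}\label{eq:continuous}
 |\mathcal V_\gamma(T)-\mathcal V_\gamma(0)|
 \le\tfrac12\beta\vartheta G_\gamma e^{\beta T}T^2.
\end{equation}
Moreover:
\begin{enumerate}
 \item[\rm(i)] if $\|\nabla\phi_0\|_{L^\infty(D)}\le C_M$ and $|\{|\phi_0|\le\gamma\}|\le C_{\rm band}\gamma$, then $G_\gamma\le C_MC_{\rm band}$;
 \item[\rm(ii)] if $\phi_0$ is the signed distance to a compact $C^2$ hypersurface $\Gamma_0\Subset D$, then $\mathcal V_\gamma(0)$ differs from $|\{\phi_0<0\}|$ by at most $C_{\rm geom}\gamma^2$, where $C_{\rm geom}$ depends only on $\Gamma_0$ and $D$.
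\end{enumerate}
\end{theorem}

\begin{proof}
For $g\in C^1(\overline D)$ put $I(t):=\int_Dg\circ X_t^{-1}\dx$. Since $X_t^{-1}$ is the flow of $-\bm V$, differentiating \eqref{eq:balance} gives
\[
 I''(t)=-\int_D\bigl[(\bm V\cdot\nabla g)\circ X_t^{-1}\bigr]\,\nabla\cdot\bm V\dx.
\]
Liouville's formula \cite[Sec.~2]{AC} states that $\det\nabla X_t=\exp\int_0^t(\nabla\cdot\bm V)\circ X_s\ds$ almost everywhere, and this is at most $e^{\beta t}$. Thus $|I''(t)|\le\beta\vartheta e^{\beta t}\|\nabla g\|_{L^1(D)}$, and
\[
 \Bigl|I(t)-I(0)-t\int_Dg\,\nabla\cdot\bm V\dx\Bigr|
 \le\tfrac12\beta\vartheta\|\nabla g\|_{L^1(D)}e^{\beta t}t^2 .
\]
Both sides are continuous in $g\in W^{1,1}(D)$, so by density we may take $g=M_\gamma(\phi_0)$. This gives \eqref{eq:continuous} and $\mathcal V_\gamma'(0)=0$.

For the two supplements we argue as in \cite{GZZ}. Statement (i) follows from \eqref{eq:Mprime}. In (ii) it suffices to consider small $\gamma$, since both volumes lie in $[0,|D|]$. By the co-area formula their difference is $\int_{-\gamma}^\gamma(M_\gamma(s)-\mathbf 1_{\{s<0\}})A(s)\ds$, where $A(s)=A(0)+O(|s|)$ is the area of the parallel surface $\{\phi_0=s\}$. The first factor is odd and bounded by $1$, so the integral is $O(\gamma^2)$.
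\end{proof}

\section{Numerical method}\label{sect:NM}

\subsection{Finite element discretization}

Let $\mathcal T_h$ be a shape-regular simplicial mesh of $D$, with element diameters $h_K\le h$. Fix $k\ge0$. Let $U_h$ be the space of functions whose restriction to each $K\in\mathcal T_h$ lies in $\mathbb P_k(K)$, and let $\Pi_h$ be the $L^2$ projection onto $U_h$. The case analyzed in \cite{GZZ} is $k=1$. We use the following hypotheses, all of which are made in \cite[Sec.~3.3]{GZZ}.
\begin{enumerate}
 \item[(A1)] $\bm V_h$ is a continuous, piecewise affine frozen velocity. Its flow is $X_t$, and its norms are denoted by $\vartheta_h$, $\beta_h$, $L_h$.
 \item[(A2)] $\phi_0\in W^{1,\infty}(D)\cap C(\overline D)$. Its zero set in $\overline D$ is a compact $C^2$ hypersurface $\Gamma_0\Subset D$, and $\phi_0$ is the signed distance to $\Gamma_0$ in a tubular neighborhood of $\Gamma_0$.
 \item[(A3)] $\int_DM_\gamma(\Pi_h\phi_0)\,\nabla\cdot\bm V_h\dx=0$.
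\end{enumerate}
From now on $C$ depends only on $D$, $\phi_0$, $k$ and the shape regularity, unless stated otherwise. In particular, it does not depend on $h$, $\gamma$, $T$ or $\bm V_h$.

On $\partial K$ put $a:=\bm V_h\cdot\bm n_K$, where $\bm n_K$ is the outward normal of $K$. Unmarked traces are taken from inside $K$. The upwind trace $\widehat v$ is the inner trace of $v$ where $a>0$ and the outer trace where $a<0$; it is therefore the same for the two elements sharing a face. Where $a=0$, which includes $\partial D$, its value plays no role. The semi-discrete solution $\phi_h(t)\in U_h$ is defined by $\phi_h(0)=\Pi_h\phi_0$ and
\begin{equation}\label{eq:DG}
 \int_K(\partial_t\phi_h+\bm V_h\cdot\nabla\phi_h)\,v\dx
 =\int_{\partial K}a\,(\phi_h-\widehat\phi_h)\,v\ds
 \qquad\forall v\in\mathbb P_k(K),\ K\in\mathcal T_h.
\end{equation}
This is the upwind scheme of \cite[Sec.~3.2]{GZZ}, written on one element. We set
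\[
 \phi(t):=\phi_0\circ X_t^{-1},\qquad
 w:=\phi_h-\phi,\qquad
 \mathcal V_{\gamma,h}(t):=\int_DM_\gamma(\phi_h(t))\dx.
\]
The projection $\Pi_h$ preserves constants, and by affine invariance its operator norm on $L^\infty(K)$ depends only on $k$ and $d$. With \eqref{eq:flow}, this gives
\begin{equation}\label{eq:projection}
 \|\phi(t)-\Pi_h\phi(t)\|_{L^\infty(K)}\le Ce^{L_ht}h_K .
\end{equation}

\subsection{Regularized-volume error of the semi-discrete scheme}

We need two lemmas. The first is the $L^2$ part of \cite[Lemma~3.4]{GZZ}. We obtain it from an identity for the full error $w$, in which the jumps disappear on completing a square.

\begin{lemma}[Level-set error]\label{lem:error}
Under {\rm(A1)} and {\rm(A2)},
\[
 \|w(T)\|_{L^2(D)}^2\le Ce^{(\beta_h+2L_h)T}\bigl(h^2+h\vartheta_hT\bigr).
\]
\end{lemma}

\begin{proof}
Put $\eta:=\phi-\Pi_h\phi$, so that $\Pi_hw=w+\eta$. Put $j:=w-\widehat w$, which equals $\phi_h-\widehat\phi_h$ because $\phi$ is continuous. For almost every $t$, the function
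\[
 R:=\partial_tw+\bm V_h\cdot\nabla w=\partial_t\phi_h+\bm V_h\cdot\nabla\phi_h
\]
lies in $\mathbb P_k(K)$, since $\bm V_h$ is affine on $K$. Hence, by \eqref{eq:DG},
\[
 \int_K\bigl(\partial_t(w^2)+\bm V_h\cdot\nabla(w^2)\bigr)\dx
 =2\int_KRw\dx=2\int_KR\,\Pi_hw\dx
 =2\int_{\partial K}a\,j\,(w+\eta)\ds.
\]
Integrating by parts on the left and using $2jw-w^2=j^2-\widehat w^2$, we find
\begin{equation}\label{eq:cell}
 \ddt\int_Kw^2\dx+\int_{\partial K}a\,\widehat w^2\ds
 =\int_Kw^2\,\nabla\cdot\bm V_h\dx+\int_{\partial K}a\,(j^2+2j\eta)\ds.
\end{equation}
The last integrand vanishes where $a\ge0$. Where $a<0$, it equals $|a|(\eta^2-(j+\eta)^2)\le\vartheta_h\eta^2$. The fluxes $a\widehat w^2$ cancel when we sum over $K$. By \eqref{eq:projection} and the shape-regularity bound $h_K|\partial K|\le C|K|$,
\[
 \ddt\|w\|_{L^2(D)}^2-\beta_h\|w\|_{L^2(D)}^2
 \le C\vartheta_he^{2L_hT}\sum_{K\in\mathcal T_h}h_K^2|\partial K|
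 \le C\vartheta_he^{2L_hT}h.
\]
Since $\|w(0)\|_{L^2(D)}\le Ch$ by \eqref{eq:projection}, Gronwall's inequality gives the claim.
\end{proof}

The second lemma is the only place where the interface enters. It involves neither the velocity nor the mesh.

\begin{lemma}[Perturbation of the initial level-set function]\label{lem:shift}
Assume {\rm(A2)}, and let $r>0$. If $y$ and $z$ are measurable functions with $|y-\phi_0|\le r$ and $|z-\phi_0|\le r$ in $D$, then
\[
 \|M_\gamma(y)-M_\gamma(z)\|_{L^1(D)}\le C\min\{1,r\}.
\]
\end{lemma}

\begin{proof}
By compactness, there is $r_0\in(0,1]$ such that $\{|\phi_0|<2r_0\}$ lies in the tubular neighborhood of (A2). There $|\nabla\phi_0|=1$, and each level set $\{\phi_0=s\}$ lies in the image of $\Gamma_0$ under $\bm x\mapsto\bm x+s\bm\nu(\bm x)$, where $\bm\nu$ is the $C^1$ unit normal. The areas of these level sets are thus bounded by a constant $A_0$.

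For $r\ge r_0$ the trivial bound $|D|$ suffices, so let $r<r_0$. By monotonicity, $|M_\gamma(y)-M_\gamma(z)|\le f(\phi_0)$, where
\[
 f(s):=M_\gamma(s-r)-M_\gamma(s+r)=\int_{-r}^r|M_\gamma'(s+\sigma)|\dd\sigma .
\]
We have $\int_{\mathbb R}f\ds=2r$, and \eqref{eq:Mprime} gives $f(s)\le2r/r_0$ for $|s|\ge2r_0$. The co-area formula on $\{|\phi_0|<2r_0\}$ now yields $\int_Df(\phi_0)\dx\le2r(A_0+|D|/r_0)$.
\end{proof}

\begin{theorem}[Semi-discrete drift]\label{thm:main}
Assume {\rm(A1)--(A3)}. For all $0<h\le1$ and $\gamma>0$,
\begin{equation}\label{eq:main}
 |\mathcal V_{\gamma,h}(T)-\mathcal V_{\gamma,h}(0)|
 \le Ce^{\beta_hT+\frac23L_hT}\bigl(h^2+h\vartheta_hT\bigr)^{1/3}
 +C\beta_hT\min\{1,\vartheta_hT\}.
\end{equation}
In particular, \eqref{eq:GZZ} holds.
\end{theorem}

\begin{proof}
Set
\[
 \delta:=e^{\frac23L_hT}\bigl(h^2+h\vartheta_hT\bigr)^{1/3}\ge h,\qquad
 \rho^\pm(t):=M_\gamma(\phi(t)\mp\delta),\qquad
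 m:=M_\gamma(\phi_h(0)).
\]
The functions $\rho^\pm$ are barriers in the sense that
\begin{equation}\label{eq:barrier}
 \rho^--\delta^{-2}w^2\le M_\gamma(\phi_h)\le\rho^++\delta^{-2}w^2 .
\end{equation}
Where $|w|\le\delta$ this follows from the monotonicity of $M_\gamma$, and elsewhere from $0\le M_\gamma\le1$. Lemma~\ref{lem:error} says that $\|w(T)\|_{L^2(D)}^2\le Ce^{\beta_hT}\delta^3$. Subtracting $m$ from \eqref{eq:barrier} at time $T$ and integrating, we get
\begin{equation}\label{eq:reduction}
 |\mathcal V_{\gamma,h}(T)-\mathcal V_{\gamma,h}(0)|
 \le Ce^{\beta_hT}\delta+\max_\pm\Bigl|\int_D(\rho^\pm(T)-m)\dx\Bigr|.
\end{equation}

Each barrier is transported exactly: $\rho^\pm(t)=\rho^\pm(0)\circ X_t^{-1}$. Therefore \eqref{eq:balance} and (A3) give
\begin{equation}\label{eq:evolution}
 \int_D(\rho^\pm(T)-m)\dx
 =\int_D(\rho^\pm(0)-m)\dx
 +\int_0^T\!\!\int_D(\rho^\pm(t)-m)\,\nabla\cdot\bm V_h\dx\dd t.
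\end{equation}
By \eqref{eq:flow}, \eqref{eq:projection} and $h\le\delta$, the functions $\phi(t)\mp\delta$ and $\phi_h(0)$ differ from $\phi_0$ by at most $C(\delta+\vartheta_ht)$. Lemma~\ref{lem:shift} then shows that
\[
 \|\rho^\pm(t)-m\|_{L^1(D)}\le C\delta+C\min\{1,\vartheta_ht\},\qquad 0\le t\le T.
\]
Thus \eqref{eq:evolution} is bounded in absolute value by $C(1+\beta_hT)\delta+C\beta_hT\min\{1,\vartheta_hT\}$. Inserting this in \eqref{eq:reduction} and using $1+\beta_hT\le e^{\beta_hT}$ proves \eqref{eq:main}.

Finally, the first term of \eqref{eq:main} is the second term of \eqref{eq:GZZ}. The second term of \eqref{eq:main} is at most the third term of \eqref{eq:GZZ}, because $\min\{1,\vartheta_hT\}\le(\vartheta_h^2T^2)^{1/3}$.
\end{proof}

\begin{corollary}[Distance to the target volume]\label{cor:target}
In the setting of Theorem~\ref{thm:main}, suppose that $|\int_DM_\gamma(\phi_0)\dx-V_0|\le C_0\gamma^2$ and $\vartheta_h,\beta_h,L_h\le C_0$. Then, with $C$ depending also on $C_0$,
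\begin{equation}\label{eq:target}
 |\mathcal V_{\gamma,h}(T)-V_0|
 \le C\Bigl[\gamma^2+e^{CT}(h^2+hT)^{1/3}+T\min\{1,T\}\Bigr].
\end{equation}
\end{corollary}

\begin{proof}
Lemma~\ref{lem:shift} with $y=\Pi_h\phi_0$ and $z=\phi_0$ gives $|\mathcal V_{\gamma,h}(0)-V_0|\le Ch+C_0\gamma^2$. Add this to \eqref{eq:main} and use $h\le h^{2/3}$.
\end{proof}

\begin{remark}
For $\gamma\le1$, the bound \eqref{eq:target} implies \cite[Corollary~3.6]{GZZ}, which has $\gamma$ in place of $\gamma^2$ and $T(h^2+T^2)^{1/3}$ in place of $T\min\{1,T\}$. When $T=O(h)$, the rate $O(h^{2/3})$ obtained in \cite{GZZ} for $\gamma\simeq h$ therefore persists for $\gamma=O(h^{1/3})$. When $T$ is fixed and $h\to0$ with bounded velocity norms, the right-hand side of \eqref{eq:main} reduces to a term of order $T^2$, in agreement with \eqref{eq:continuous}.
\end{remark}

\section{Conclusion}\label{sect:conclusion}

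The semi-discrete drift estimate of Gong, Zhang and Zhu follows from enclosing the discrete material function between two shifted exact solutions. The scheme enters only through its initial value and its $L^2$ error at the final time, and the interface only through its initial position. The bound obtained in this way is uniform in the smoothing parameter and contains the continuous order $T^2$. As in \cite{GZZ}, it covers one frozen transport interval and does not include time discretization or reinitialization.

\end{document}
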